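# THE EFFICIENCY BOUND FOR TESTING LINEAR HYPOTHESES IN SPARSE HIGH DIMENSIONAL GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We determine how powerful a test of a linear hypothesis in a high dimensional generalized linear model can be if it must keep its level over all coefficient vectors with $O(s)$ nonzero entries, without a minimal signal condition. The answer is the classical bound of the least favorable submodel with $O(s^2)$ covariates. The result involves no logarithmic factors and no sparsity of the information matrix or its inverse, and it allows $s$ to be any power of $n$ below $n^{1/2}$. The bound is attained in polynomial time by a one-step statistic with a nonlinear bias correction. We deduce necessary and sufficient conditions for the oracle power of partial penalized tests to be attainable, and for debiased tests to be efficient. For a Gaussian design with orthogonal nuisance covariates, we also give the power envelope in closed form under an exact bound on the sparsity.

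*Keywords and phrases:* High dimensional testing, linear hypothesis, oracle property, power envelope, semiparametric efficiency.

## 1. Introduction.

Two families of tests are in use for sparse high dimensional regression. The first corrects a penalized estimator or score for its bias (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014a; Ning and Liu, 2017; Lim et al., 2026). These tests keep their level uniformly over sparse coefficient vectors. Their power guarantees are usually expressed through the inverse of the full Fisher information matrix.

The second family relies on consistent variable selection. Shi, Song, Chen and Li (2019) constructed partial penalized Wald, score and likelihood ratio tests with the power of an oracle that knows the support. They observed in their Remark 3.4 that this exceeds the power of debiased tests. The level of their tests is established under a minimal signal condition on the nuisance coefficients, and inference after selection can fail without such a condition (Leeb and Pötscher, 2005). How much of the oracle's advantage can be kept by a test that is valid for all sparse vectors?

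We study this question when the conditional density of the response $Y$, given $X\in\mathbb R^p$, is

$$\exp\{yX^T\beta-b(X^T\beta)\} \tag{1.1}$$

with respect to a fixed measure. Earlier work gives partial answers. Javanmard and Montanari (2014a,b) bounded the power in the Gaussian linear model by that of the least favorable submodel with $s$ covariates. Their test matches this bound up to an efficiency factor controlled by the condition number of the design. Janková and van de Geer (2018) proved that the debiased Lasso is efficient when the relevant column of the precision matrix is sparse enough. The closest work is van de Geer (2019). She showed that a smaller variance is possible when this column is not sparse, and she proved efficiency in some special cases. Cai and Guo (2017) and Xie and Huang (2026) studied optimal rates, which do not distinguish between these efficiencies. We are not aware of an earlier result that identifies the bound for a general design.

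The bound is not given by submodels with $O(s)$ covariates. To see why, suppose that the tested covariate is correlated with the normalized sum of $N$ others. To imitate an effect of size $n^{-1/2}$, one needs $N$ nuisance coefficients of size $(nN)^{-1/2}$. No $s$-sparse vector approximates this vector when $N\gg s$. Now put the value $\mu n^{-1/2}$ on each of the $N$ coordinates independently with probability $1/(\mu\sqrt N)$. The resulting random vector has the right mean and only about $\sqrt N/\mu$ nonzero entries. For small $\mu$, the data can hardly distinguish it from its mean. Thus a test that is valid under sparsity of order $s$ has to protect itself against order $s^2$ nuisance covariates.

Our contributions are the following. First, we prove this lower bound for generalized linear models with general sub-Gaussian designs. Second, we show that no further protection is needed. The usual bound on the remainder of a debiased statistic would call for $s^2\log p$ covariates, and we remove the logarithm by a nonlinear correction. This gives the exact power envelope, even for a diverging number of constraints, and a maximin $\chi^2$ test for a fixed number of constraints. Third, we characterize when the oracle power is attainable and when debiased tests are efficient. In general the bound lies strictly between the two. Fourth, we compute the transition between them in a Gaussian example.

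Several ingredients have precedents. The random vector above combines Maurey's sampling argument (Pisier, 1981) with the sparse priors of signal detection, where the scale $N\asymp s^2$ is familiar (Ingster, 1997; Baraud, 2002). Our choice of nuisance covariates is related to double selection (Belloni, Chernozhukov and Hansen, 2014) and to the approximate projections of van de Geer (2019). Collier, Comminges and Tsybakov (2017) used thresholds far below $\sqrt{\log p}$ to estimate a linear functional of a sparse Gaussian mean. The moment conditions on our thresholding function are a form of higher order orthogonality (Mackey, Syrgkanis and Zadik, 2018).

Section 2 states the bound on power. Section 3 constructs tests that attain it. Section 4 contains examples, and Section 5 contains all proofs.

## 2. The power of honest tests.

### 2.1. Model setup.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ from (1.1), with joint law $P_\beta$. A known dispersion parameter can be absorbed into $Y$ and $b$. We test

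$$H_0:\ C\beta=t, \tag{2.1}$$

where $C$ is an $r\times p$ matrix whose columns vanish outside a set $\mathcal M$ of size $m$. The dimension $p$, the hypothesis and the law of $X$ may depend on $n$. We write $\|\beta\|_0$ for the number of nonzero entries of $\beta$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

Fix a sequence $s=s_n\ge1$ and a level $\alpha\in(0,1)$. Put

$$\mathcal B_n(L)=\{\beta:\ \|\beta\|_0\le Ls,\ \|\beta\|_2\le L\}.$$

A sequence of vectors is called *sparse* if it lies in $\mathcal B_n(L)$ for some fixed $L$. A sequence of tests $\varphi_n$ is called *honest* if, for every fixed $L$,

$$\limsup_n\ \sup\{E_\beta\varphi_n:\ \beta\in\mathcal B_n(L),\ C\beta=t\}\le\alpha .$$

We use the following conditions, in which $c_0>0$ and $\nu\in(0,1/4)$ are constants.

**(A1)** The function $b$ is finite on $\mathbb R$, $b''(x)\ge e^{-c_0(1+|x|)}$, and $|b^{(k)}(x)|\le e^{c_0(1+|x|)}$ for $k=2,3,4$.

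**(A2)** For every unit vector $v$, $E\exp\{(v^TX)^2/c_0\}\le2$ and $E(v^TX)^2\ge1/c_0$.

**(A3)** $s\le n^{1/2-2\nu}$ and $\log p\le n^{o(1)}$.

**(A4)** $CC^T=I_r$, $m=O(s)$ and $\|t\|_2=O(1)$.

Condition (A1) covers linear, logistic and Poisson regression. Condition (A2) allows an intercept. When the law of $X$ is unknown, root-$n$ inference requires $s$ to be at most of order $\sqrt n/\log p$ in general (Cai and Guo, 2017), so (A3) covers this range up to an arbitrarily small power of $n$. The identity in (A4) is a normalization.

### 2.2. The information bound.

Let $K=K(\beta)=E\{b''(X^T\beta)XX^T\}$. For a set $A\supseteq\mathcal M$, let $C_A$ consist of the columns of $C$ in $A$. Let $G_A$ be the $p\times r$ matrix whose rows in $A$ form $K_{AA}^{-1}C_A^T$ and whose other rows vanish. Put

$$V_A=C_AK_{AA}^{-1}C_A^T=CG_A=G_A^TKG_A .$$

This is the classical asymptotic covariance matrix for estimating $C\beta$ when only the coefficients in $A$ are unknown. For bounded $\|\beta\|_2$, the eigenvalues of $K$ and $V_A$ are bounded away from zero and infinity (Lemma 5.1).

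If $A\subseteq A'$, then $G_A^TKG_{A'}=V_A$. Hence

$$V_{A'}-V_A=(G_{A'}-G_A)^TK(G_{A'}-G_A)=H^TK_{A'A'}^{-1}H\succeq0, \tag{2.2}$$

where $H$ consists of the rows of $KG_A-C^T$ indexed by $A'$. The rows indexed by $A$ are zero.

Let $z_\alpha$ and $\chi^2_\alpha(r)$ denote upper $\alpha$-quantiles, and write $\pi_r(\gamma)=\Pr\{\chi^2(r,\gamma)>\chi^2_\alpha(r)\}$.

**THEOREM 2.1.** *Assume (A1)–(A4). Let $\varphi_n$ be honest and let $\beta_0$ be a sparse sequence with $C\beta_0=t$. Let $A=A_n\supseteq\mathcal M$ be any sets with $|A|=O(s^2)$, and evaluate $V_A$ at $\beta_0$.*

*(i) If $Cg=0$, $\|g\|_2=O(1)$ and $\|g\|_0=O(s^2)$, then $\limsup_nE_{\beta_0+g/\sqrt n}\,\varphi_n\le\alpha$.*

*(ii) For every sparse sequence $u$, with $h=Cu$,*

$$E_{\beta_0+u/\sqrt n}\,\varphi_n\le\Phi\{(h^TV_A^{-1}h)^{1/2}-z_\alpha\}+o(1).$$

*(iii) Let $r$ be fixed and $\gamma,\eta>0$. There is a sparse sequence $\beta$ with $\|\beta-\beta_0\|_2\to0$ and $n(C\beta-t)^TV_A^{-1}(C\beta-t)=\gamma$ such that $\limsup_nE_\beta\varphi_n\le\pi_r(\gamma)+\eta$.*

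**REMARK 2.1.** The tests in Theorem 2.1 may depend on the law of $X$ and on $\beta_0$. Part (ii) applies even if the alternative is much sparser than $s$ and its nuisance coefficients satisfy a minimal signal condition. The loss of power is determined by the class over which the level is guaranteed.

## 3. Tests that attain the bound.

### 3.1. Test statistic.

Let $r$ be fixed. Put $\ell=\log(np)\exp\{(\log n)^{2/3}\}$, so that $\ell=n^{o(1)}$. Choose tuning parameters $\lambda=\lambda_n$ and $\tau=\tau_n$ with

$$\lambda\ge n^{\nu-1/2},\qquad \tau\to\infty,\qquad s\lambda\tau\to0 . \tag{3.1}$$

*Pilot estimator.* From the first $n_0=\lfloor n/\log n\rfloor$ observations, compute a minimizer of

$$n_0^{-1}\sum_{i\le n_0}\{b(X_i^T\beta)-Y_iX_i^T\beta\}+\ell n^{-1/2}\|\beta\|_1 .$$

Set to zero its entries of absolute value at most $\ell^2n^{-1/2}$, and call the result $\tilde\beta$. From the remaining $n_1=n-n_0$ observations, form

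$$\hat K=\frac1{n_1}\sum_{i>n_0}b''(X_i^T\tilde\beta)X_iX_i^T,\qquad \hat U=\frac1{\sqrt{n_1}}\sum_{i>n_0}X_i\{Y_i-b'(X_i^T\tilde\beta)\}.$$

*Choice of nuisance covariates.* Define $\hat G_A$ and $\hat V_A$ as in Section 2.2, with $\hat K$ in place of $K$. Start from $A=\mathcal M$. While some row of $\hat K\hat G_A-C^T$ has Euclidean norm greater than $\lambda$, add the index of one such row to $A$. Denote the final set and matrices by $\hat A$, $\hat G$ and $\hat V$. Let $a_j^T$ be the $j$th row of $\hat K\hat G-C^T$, so that $\|a_j\|_2\le\lambda$ for all $j$.

*Debiased coordinates.* Let $J=\{j:\|a_j\|_2>n^{(\nu-1)/2}\}$. Let $\Theta=(\Theta_j)_{j\in J}$ minimize $\|\Theta^T\hat K\Theta\|_{\rm op}$ subject to

$$\|\hat K\Theta_j-e_j\|_\infty\le\ell n^{-1/2},\qquad \max_{i>n_0}|X_i^T\Theta_j|\le\ell\qquad(j\in J), \tag{3.2}$$

where $e_j$ is the $j$th unit vector. This is a matrix version of the program of Javanmard and Montanari (2014a). Put $\sigma_j^2=\Theta_j^T\hat K\Theta_j$.

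*Nonlinear correction.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k_0=\lceil1/\nu\rceil$ and $Z\sim N(0,1)$. Define $\psi(x)=x-\chi(x/\tau)P(x)$, where $P$ is the polynomial of degree at most $2k_0$ determined by the linear equations

$$E\{\psi(Z)Z^k\}=0,\qquad k=0,\dots,2k_0 . \tag{3.3}$$

The function $\psi$ is a smooth version of hard thresholding at $\tau$.

The statistic is $T=W^T\hat V^{-1}W$, where

$$W=\sqrt{n_1}(C\tilde\beta-t)+\hat G^T\hat U-\sum_{j\in J}a_j\sigma_j\,\psi(\Theta_j^T\hat U/\sigma_j). \tag{3.4}$$

We reject $H_0$ when $T>\chi^2_\alpha(r)$. If some step is undefined, we do not reject.

### 3.2. Limiting distribution and efficiency.

**THEOREM 3.1.** *Assume (A1)–(A4) and (3.1), and let $r$ be fixed. Let the true parameter $\beta$ be any sparse sequence. With probability tending to one, all steps are defined and $|\hat A\setminus\mathcal M|\le c\lambda^{-2}$ for a constant $c$. Moreover, $\hat V=V_{\hat A}+o_p(1)$, with $V_{\hat A}$ evaluated at $\beta$, and*

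$$\hat V^{-1/2}\{W-\sqrt{n_1}(C\beta-t)\}\ \longrightarrow\ N(0,I_r).$$

*This convergence in distribution also holds, in probability, conditionally on the pilot sample and the covariates. In particular, the test based on $T$ is honest.*

The number of added covariates thus needs to exceed $s^2$ only by an arbitrarily slowly diverging factor. This matches Theorem 2.1.

In the two corollaries below, $\beta_0$ is a sparse sequence with $C\beta_0=t$, and $K$ and $V_A$ are evaluated at $\beta_0$. The limits in $n$ that they assume always exist along a subsequence, by boundedness and a diagonal argument.

**COROLLARY 3.1.** *Assume (A1)–(A4), where $r$ may diverge. Let $u$ be a sparse sequence and $h=Cu$. Suppose that*

$$\gamma_n(L)=\min\{h^TV_A^{-1}h:\ A\supseteq\mathcal M,\ |A\setminus\mathcal M|\le Ls^2\}$$

*converges for each positive integer $L$, and put $\gamma_*=\lim_{L\to\infty}\lim_n\gamma_n(L)$. Then the largest limiting power of an honest test at $\beta_0+u/\sqrt n$ is*

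$$\Phi(\sqrt{\gamma_*}-z_\alpha),$$

*and this value is attained.*

For fixed $r$, one test is maximin over all directions. Let $A_{n,L}\supseteq\mathcal M$ maximize $\operatorname{tr}V_A$ subject to $|A\setminus\mathcal M|\le Ls^2$. Let $A_0=\mathcal M\cup\operatorname{supp}(\beta_0)$. We say that a test has *oracle power* if, for every sequence $u$ supported on $A_0$ with $\|u\|_2=O(1)$, its rejection probability at $\beta_0+u/\sqrt n$ is $\pi_r\{(Cu)^TV_{A_0}^{-1}Cu\}+o(1)$. This is the power function in Corollary 3.1 of Shi et al. (2019).

**COROLLARY 3.2.** *Assume (A1)–(A4), with $r$ fixed. Suppose that $V_{A_0}\to V_o$ and that $V_{A_{n,L}}\to V^{(L)}$ for each positive integer $L$. Then $V_*=\lim_LV^{(L)}$ exists, and the following hold.*

*(i) Let (3.1) hold with $s\lambda\to0$ slowly enough. Along every sparse sequence $\beta$ with $\|\beta-\beta_0\|_2\to0$, the test based on $T$ has power $\pi_r(\gamma_n)+o(1)$, where*

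$$\gamma_n=n(C\beta-t)^TV_*^{-1}(C\beta-t).$$

*For any honest test and any $\gamma>0$, the infimum of $\limsup_nE_\beta\varphi_n$ over such sequences with $\gamma_n\ge\gamma$ is at most $\pi_r(\gamma)$.*

*(ii) An honest test with oracle power exists if and only if $V_o=V_*$. If $V_o\ne V_*$, every test with oracle power satisfies*

$$\lim_{L\to\infty}\limsup_n\ \sup\{E_\beta\varphi_n:\ \beta\in\mathcal B_n(L),\ C\beta=t\}=1 .$$

*(iii) The debiased covariance matrix $CK^{-1}C^T$ converges to $V_*$ if and only if*

$$\lim_{L\to\infty}\limsup_n\ \min_{|A|\le Ls^2}\ \sum_{j\notin A}\|CK^{-1}e_j\|_2^2=0 .$$

**REMARK 3.1.** By (iii), tests with the debiased covariance are efficient for every design satisfying (A2) when $p=O(s^2)$. They are also efficient whenever the rows of $CK^{-1}$ have $O(s^2)$ nonzero entries. An argument based on a sparse least favorable direction covers only $O(s)$ nonzero entries.

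**REMARK 3.2.** When $r$ diverges, Corollary 3.1 gives the envelope at each alternative, but the test attaining it depends on that alternative. We do not determine the maximin power for diverging $r$.

### 3.3. Implementation.

Computing $T$ requires one Lasso fit, $O(\lambda^{-2})$ least squares updates and one semidefinite program. The proof uses only that $\Theta$ satisfies (3.2) and has a bounded objective value. The law of $X$ is not used.

Every choice of $\lambda$ and $\tau$ in (3.1) gives an honest test. How slowly $s\lambda$ must tend to zero for exact efficiency depends on the design. The sequence $\ell$ is chosen to simplify the proofs, and we make no claim about finite sample performance.

## 4. Examples.

All examples concern the Gaussian linear model with unit error variance.

### 4.1. Autoregressive covariates.

Let $X$ be centered Gaussian with $K=(0.5^{|i-j|})$, let $\beta_0=(2,-2,0,\dots,0)^T$, and test $\beta_3=0$. This is one of the simulation designs of Shi et al. (2019). Here $V_o=4/3$. Since $K^{-1}$ is tridiagonal, $V_*=(K^{-1})_{33}=5/3$ for every sequence $s$. Debiased tests are therefore efficient in this design, and no honest test has oracle power.

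### 4.2. Diffuse correlation.

Let $s\to\infty$, let $\beta_0=0$, and test the first coefficient. Let all other covariates be independent standard normal variables. Let $F_1$ and $F_2$ be the standardized sums of two disjoint groups of them, of sizes $s^2$ and $s^3$. Let the first covariate be

$$\rho_1F_1+\rho_2F_2+(1-\rho_1^2-\rho_2^2)^{1/2}Z,$$

with $Z$ an independent standard normal variable. If $A$ contains fractions $f_1$ and $f_2$ of the two groups, then $V_A=(1-\rho_1^2f_1-\rho_2^2f_2)^{-1}$. Hence

$$V_o=1,\qquad V_*=\frac1{1-\rho_1^2},\qquad (K^{-1})_{11}=\frac1{1-\rho_1^2-\rho_2^2}.$$

For $\rho_1^2=0.9$ and $\rho_2^2=0.09$ these variances are $1$, $10$ and $100$. Submodels with $O(s)$ covariates give only the lower bound $1$.

### 4.3. The transition under an exact sparsity bound.

Our definition of honesty ignores constant factors in $s$. The next result shows what happens when they are retained.

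Take a fixed design with $p=N+1\le n$, and normalize its columns to have squared length $n$. Suppose that the last $N$ columns are orthogonal and that each has inner product $n\rho/\sqrt N$ with the first, where $0<\rho<1$. We test $\beta_1=0$.

**THEOREM 4.1.** *Let $N\to\infty$ and $s/\sqrt N\to\kappa\in(0,\infty)$. Consider tests that have asymptotic level $\alpha$ uniformly over $\{\beta:\beta_1=0,\ \|\beta\|_0\le s\}$. Their largest limiting power at $\beta=\theta e_1/\sqrt n$, $\theta>0$, is $\Phi(D-z_\alpha)$, where*

$$D^2=\theta^2-\max_{\mu>0}\{2\theta\rho\kappa\mu-\kappa^2(e^{\mu^2}-1)\}.$$

The ratio $D^2/\theta^2$ tends to the debiased information $1-\rho^2$ as $\theta/\kappa\to0$. It tends to the oracle information $1$ as $\theta/\kappa\to\infty$. Under an exact sparsity bound, therefore, no single information number describes the envelope.

## 5. Technical proofs.

The letter $c$ denotes positive constants that may change from line to line. We write $x_n=\tilde O(y_n)$ if $|x_n|\le\ell^ky_n$ for some constant $k$ and all large $n$. Bounds on random quantities are understood to hold on events whose probability tends to one. Put $w_n=\exp(c\sqrt{\log n})$ with $c$ large. For every fixed $k$, we have $w_n^k\sqrt{\log(np)}\log n=o(\ell)$.

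We need four lemmas, all under (A1)–(A4). They are proved in Section 5.5.

**LEMMA 5.1.** *Let $\beta$ and $\beta'$ be deterministic with bounded Euclidean norms. Let $K_n$ be the average of $b''(X_i^T\beta)X_iX_i^T$ over a given set of at least $n_0$ observations.*

*(a) The eigenvalues of $K=K(\beta)$ lie in $[1/c,c]$, and $\|K(\beta)-K(\beta')\|_{\rm op}\le c\|\beta-\beta'\|_2$.*

*(b) We have $\max_i(\|X_i\|_\infty+\|K^{-1}X_i\|_\infty)\le c\sqrt{\log(np)}$. The functions $1/b''$, $b''$, $|b'''|$ and $|b''''|$ are at most $w_n$ within distance one of every $X_i^T\beta$.*

*(c) For $\Gamma=I$ and for $\Gamma=K^{-1}$, we have $\|(K_n-K)\Gamma\|_{\max}\le\ell n^{-1/2}$ and*

$$\sup\{|v^T\Gamma(K_n-K)\Gamma v|:\ \|v\|_2=1,\ \|v\|_0\le n^{1-\nu/2}\}=o(1).$$

**LEMMA 5.2.** *Let $\|\beta\|_2=O(1)$, $\|g\|_2=O(1)$ and $\|g\|_0=O(s^2)$. For every $\eta>0$ there are a constant $L$ and priors $\Pi_n$ on*

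$$\{d:\ d_{\mathcal M}=g_{\mathcal M},\ \|d\|_0\le Ls,\ \|d\|_2^2\le Ls\}$$

*such that*

$$\limsup_n\Big\|\int P_{\beta+d/\sqrt n}\,d\Pi_n(d)-P_{\beta+g/\sqrt n}\Big\|_{\rm TV}\le\eta .$$

**LEMMA 5.3.** *If the true parameter $\beta$ is a sparse sequence, then $\delta=\sqrt{n_1}(\beta-\tilde\beta)$ satisfies $\|\delta\|_0=O(s)$, $\|\delta\|_2=\tilde O(\sqrt s)$ and $\|\delta\|_1=\tilde O(s)$.*

**LEMMA 5.4.** *As $\tau\to\infty$, we have $\sup_x|\psi(x)-x|=O(\tau)$, $\sup_x|\psi^{(k)}(x)|=O(1)$ for $1\le k\le2k_0$, and $\sup_{|x|\le\tau}|\psi'(x)|\to0$. Moreover, for all $x$ and $v>0$,*

$$|E\psi(x+\sqrt vZ)|\le c(|x|+|v-1|)^{k_0}. \tag{5.1}$$

### 5.1. Proof of Theorem 2.1.

For (i), apply Lemma 5.2 with $\beta=\beta_0$. Every $\beta_0+d/\sqrt n$ in the mixture satisfies $H_0$ and lies in $\mathcal B_n(L')$ for a fixed $L'$. The limiting rejection probability at $\beta_0+g/\sqrt n$ is therefore at most $\alpha+\eta$, and $\eta$ is arbitrary.

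For the other parts, let $U(\beta)=n^{-1/2}\sum_iX_i\{Y_i-b'(X_i^T\beta)\}$. For deterministic $\beta$ and $v$ with bounded norms, Taylor's theorem and (A1)–(A2) give, under $P_\beta$,

$$\log\frac{dP_{\beta+v/\sqrt n}}{dP_\beta}=v^TU(\beta)-\tfrac12v^TK(\beta)v+o_p(1). \tag{5.2}$$

The expansion is uniform over bounded $v$ in a deterministic subspace of fixed dimension. The linear term is asymptotically normal by Lyapunov's theorem. We use the standard consequences of (5.2): contiguity, Le Cam's third lemma and the asymptotic Neyman–Pearson bound (van der Vaart, 1998).

For (ii), put $v=G_AV_A^{-1}h$ and $g=u-v$. Then $g$ satisfies the conditions of (i), and $v^TKv=h^TV_A^{-1}h$. Apply (5.2) at $\beta_0+g/\sqrt n$, where the information matrix is $K+o(1)$. The Neyman–Pearson lemma gives the claim.

For (iii), put $g_z=G_AV_A^{-1/2}z$, where $z\in\mathbb R^r$ and $\|z\|_2^2=\gamma$. Then $(Cg_z)^TV_A^{-1}Cg_z=\gamma$. Let

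$$W_A=V_A^{-1/2}G_A^TU(\beta_0),$$

which is asymptotically $N(0,I_r)$. Let $\Lambda_n$ be the likelihood ratio of $\beta_0+g_z/\sqrt n$ to $\beta_0$, averaged uniformly over the sphere. By (5.2),

$$\Lambda_n=F(\|W_A\|_2^2)+o_p(1) \tag{5.3}$$

for a continuous, strictly increasing function $F$. Both $\Lambda_n$ and its weak limit have mean one, so $\Lambda_n$ is uniformly integrable. By the Neyman–Pearson lemma, the average power of $\varphi_n$ is at most $\pi_r(\gamma)+o(1)$.

Choose $z=z_n$ at which the power does not exceed its average. Lemma 5.2 gives a vector $d$ with $Cd=Cg_z$ at which the power is larger by at most $\eta+o(1)$. The sequence $\beta=\beta_0+d/\sqrt n$ has the required properties. ∎

### 5.2. Proof of Theorem 3.1.

Let $\mathcal F$ be generated by the pilot sample and all covariates. We apply Lemma 5.1 at $\tilde\beta$, conditionally on the pilot sample. Means and variances below are conditional on $\mathcal F$, and sums over $i$ run over $i>n_0$. The proof has five steps.

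*Step 1: Expansion of the score.* The vector $\delta$ of Lemma 5.3 is independent of the second sample. By (A2),

$$\max_i|X_i^T(\beta-\tilde\beta)|=\tilde O(\sqrt{s/n}).$$

Put $\varepsilon_i=Y_i-b'(X_i^T\beta)$ and $U=n_1^{-1/2}\sum_iX_i\varepsilon_i$. By Lemma 5.1(b), uniformly in $i$,

$$E\varepsilon_i^2=b''(X_i^T\tilde\beta)\{1+\tilde O(\sqrt{s/n})\},\qquad E\varepsilon_i^4=\tilde O(1).$$

In particular, for large $n$,

$$(1-n^{-\nu})\hat K\preceq\operatorname{cov}(U)\preceq(1+n^{-\nu})\hat K. \tag{5.4}$$

Taylor's theorem gives $\hat U=U+\hat K\delta+R$, where $R=n_1^{-1/2}\sum_iX_i\varrho_i$ is $\mathcal F$-measurable and $\max_i|\varrho_i|=\tilde O(s/n)$. By the Cauchy–Schwarz inequality, for all $v$,

$$|v^TR|\le(v^T\hat Kv)^{1/2}\,\tilde O(s/\sqrt n). \tag{5.5}$$

*Step 2: The sets $\hat A$ and $J$.* By Lemma 5.1, the eigenvalues of $\hat K_{AA}$ lie in $[1/c,c]$ whenever $|A|\le n^{1-\nu/2}$. For these sets, $\operatorname{tr}\hat V_A\le c$. By (2.2), applied to $\hat K$, each added index increases $\operatorname{tr}\hat V_A$ by at least $\lambda^2/c$. The selection therefore stops after $O(\lambda^{-2})=O(n^{1-2\nu})$ steps. Parts (a) and (c) of Lemma 5.1 then give $\hat V=V_{\hat A}+o(1)$.

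Next, (2.2) with $A'=\hat A\cup J'$ shows that $\sum_{j\in J'}\|a_j\|_2^2\le c$ whenever $|J'|\le n^{1-\nu/2}/2$. Each $j\in J$ has $\|a_j\|_2^2>n^{\nu-1}$. It follows that

$$|J|=O(n^{1-\nu}),\qquad\sum_{j\in J}\|a_j\|_2^2=O(1),\qquad\sum_{j\in J}\|a_j\|_2=O(n^{(1-\nu)/2}). \tag{5.6}$$

By Lemma 5.1, the vectors $K(\tilde\beta)^{-1}e_j$, $j\in J$, satisfy (3.2) and have a bounded objective value. Thus

$$\|\Theta^T\hat K\Theta\|_{\rm op}\le c,\qquad 1/c\le\sigma_j\le c. \tag{5.7}$$

The lower bound follows from $(1-\ell n^{-1/2})^2\le(e_j^T\hat K\Theta_j)^2\le\hat K_{jj}\sigma_j^2$.

Put $\omega_{ij}=X_i^T\Theta_j/\sqrt{n_1}=\tilde O(n^{-1/2})$ and $\xi_j=\sum_i\omega_{ij}\varepsilon_i$. By (3.2), (5.5) and Lemma 5.3,

$$\Theta_j^T\hat U=\delta_j+\Delta_j+\xi_j,\qquad\max_{j\in J}|\Delta_j|=\tilde O(s/\sqrt n)\le n^{-\nu},$$

where the $\Delta_j$ are $\mathcal F$-measurable. Let $y_j=(\delta_j+\Delta_j+\xi_j)/\sigma_j$ and $f=\sum_{j\in J}a_j\sigma_j\psi(y_j)$.

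We have $\hat G^T\hat K\delta-C\delta=\sum_ja_j\delta_j$. The indices outside $J$ contribute at most $n^{(\nu-1)/2}\|\delta\|_1=o(1)$ to this sum. Hence

$$W-\sqrt{n_1}(C\beta-t)=\hat G^TU+\Big(\sum_{j\in J}a_j\delta_j-f\Big)+o(1). \tag{5.8}$$

Steps 3 and 4 show that the term in parentheses is $o_p(1)$. Since $r$ is fixed, we treat one coordinate at a time and regard $a_j$ as a scalar.

*Step 3: The mean of the correction.* If $\delta_j\ne0$, then $|\delta_j-\sigma_jE\psi(y_j)|=O(\tau)$, by Lemma 5.4 and $E\xi_j=0$. There are $O(s)$ such indices, and $|a_j|\le\lambda$. Their total contribution is $O(s\lambda\tau)=o(1)$.

If $\delta_j=0$, replace the $\varepsilon_i$ one at a time by independent normal variables with the same means and variances. Since $\psi'''$ is bounded, this changes $E\psi(y_j)$ by at most

$$c\sum_i|\omega_{ij}|^3E|\varepsilon_i|^3=\tilde O(n^{-1/2}).$$

After the replacement, $y_j$ is normal with mean $O(n^{-\nu})$ and, by (5.4), variance $1+O(n^{-\nu})$. By (5.1), the mean of $\psi(y_j)$ is then $O(n^{-\nu k_0})=O(1/n)$. By (5.6), the total contribution of these indices is $\tilde O(n^{-\nu/2})$. Therefore

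$$Ef=\sum_{j\in J}a_j\delta_j+o(1).$$

*Step 4: The variance of the correction.* Regard $f$ as a function of the independent variables $\varepsilon_i$. Its derivatives satisfy

$$D_i:=\frac{\partial f}{\partial\varepsilon_i}=\sum_{j\in J}a_j\psi'(y_j)\omega_{ij},\qquad\Big|\frac{\partial^2f}{\partial\varepsilon_i^2}\Big|\le q:=c\max_{i'}\sum_{j\in J}|a_j|\omega_{i'j}^2 .$$

By (5.6), $q=\tilde O(n^{-(1+\nu)/2})$. Let $f_i^0$ and $D_i^0$ be the values of $f$ and $D_i$ with $\varepsilon_i$ set to zero. Then $|f-f_i^0-\varepsilon_iD_i^0|\le q\varepsilon_i^2$ and $|D_i-D_i^0|\le q|\varepsilon_i|$. Also, $D_i^0$ is independent of $\varepsilon_i$. The Efron–Stein inequality gives

$$\operatorname{var}f\le\sum_iE(f-f_i^0)^2\le4\sum_iE\varepsilon_i^2\,ED_i^2+cq^2\sum_iE\varepsilon_i^4 .$$

The last term is $\tilde O(n^{-\nu})$. The sum $\sum_i(E\varepsilon_i^2)D_i^2$ is the quadratic form of $\operatorname{cov}(\xi)$ at the vector $(a_j\psi'(y_j))_{j\in J}$. By (5.4) and (5.7), $\operatorname{cov}(\xi)$ has bounded operator norm. Hence

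$$\operatorname{var}f\le c\sum_{j\in J}a_j^2\,E\psi'(y_j)^2+o(1).$$

The indices with $\delta_j\ne0$ contribute $O(s\lambda^2)=o(1)$. For the other indices, Lemma 5.4 and Chebyshev's inequality give

$$E\psi'(y_j)^2\le o(1)+c\Pr(|y_j|>\tau)=o(1)$$

uniformly in $j$. By (5.6), $\operatorname{var}f\to0$.

*Step 5: Normal approximation.* By (5.4), $\operatorname{cov}(\hat G^TU)=\hat V+o(1)$. The matrix $\hat G$ has bounded norm and $O(n^{1-2\nu})$ nonzero rows. Hence

$$n_1^{-1/2}\max_i\|\hat G^TX_i\|_2=\tilde O(n^{-\nu}),\qquad n_1^{-1}\sum_i\|\hat G^TX_i\|_2^2\le w_n\operatorname{tr}\hat V=\tilde O(1).$$

The third absolute moments of the summands of $\hat G^TU$ thus add up to $\tilde O(n^{-\nu})$. Lyapunov's theorem and (5.8) give the conditional limit, and therefore the unconditional one. The limit holds along every sparse sequence, so the test is honest. ∎

### 5.3. Proofs of the corollaries.

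*Proof of Corollary 3.1.* The upper bound is Theorem 2.1(ii), followed by $L\to\infty$. If $\gamma_*=0$, the constant test attains it. Suppose that $\gamma_*>0$.

Choose integers $L_n\to\infty$ with $L_n=O(\log n)$, so slowly that $\gamma_n(L_n)$ and $\gamma_n(2L_n)$ both tend to $\gamma_*$. Let $A$ attain $\gamma_n(L_n)$ and put $z=V_A^{-1}h$. Then $\|z\|_2\asymp1$. Apply Section 3.1 to the single constraint $z^T(C\beta-t)/\|z\|_2=0$, with $\lambda=L_n^{-1/3}/s$ and $\tau=L_n^{1/6}$. Reject when $W>z_\alpha\hat V^{1/2}$. This test is honest by Theorem 3.1.

With probability tending to one, $A'=A\cup\hat A$ satisfies $|A'\setminus\mathcal M|\le2L_ns^2$. Hence $h^T(V_A^{-1}-V_{A'}^{-1})h=o_p(1)$. The matrix in parentheses is bounded and positive semidefinite, so $z=V_{A'}^{-1}h+o_p(1)$ in Euclidean norm. It follows that

$$z^TV_{\hat A}z\le z^TV_{A'}z=\gamma_*+o_p(1),\qquad z^Th\to\gamma_* .$$

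By Theorem 3.1, the power is at least $\Phi(\sqrt{\gamma_*}-z_\alpha)+o(1)$. ∎

*Proof of Corollary 3.2.* The traces $\operatorname{tr}V^{(L)}$ increase to a finite limit. Let $\eta_L$ be this limit minus $\operatorname{tr}V^{(L)}$. For any sets $A\supseteq\mathcal M$ of size $O(s^2)$, the matrix $V_{A\cup A_{n,L}}-V_{A_{n,L}}$ is positive semidefinite and has trace at most $\eta_L+o(1)$. Hence

$$V_A\preceq V^{(L)}+\{\eta_L+o(1)\}I_r .$$

Taking $A=A_{n,L'}$ shows that $V^{(L)}$ is a Cauchy sequence, so $V_*$ exists. Letting $L\to\infty$ gives $V_A\preceq V_*+o(1)I_r$. By a diagonal argument, this bound holds uniformly over $|A\setminus\mathcal M|\le L_ns^2$ for some $L_n\to\infty$.

(i) Choose $\lambda$ in (3.1) with $(s\lambda)^{-2}=o(L_n)$. Theorem 3.1 and Lemma 5.1(a) give $\hat V\preceq V_*+o_p(1)I_r$. Conversely, (2.2) and $\|a_j\|_2\le\lambda$ give, for fixed $L$,

$$V^{(L)}+o_p(1)=\hat V_{A_{n,L}}\preceq\hat V_{\hat A\cup A_{n,L}}\preceq\hat V+cLs^2\lambda^2I_r .$$

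Thus $\hat V\to V_*$ in probability, and Theorem 3.1 gives the power. For the maximin bound, apply Theorem 2.1(iii) with $A=A_{n,L}$ and some $\gamma'>\gamma$. For large $L$, the resulting sequence eventually has $\gamma_n\ge\gamma$. Now let $\gamma'\downarrow\gamma$ and $\eta\downarrow0$.

(ii) If $V_o=V_*$, use the test in (i). For the converse, let $\varphi_n$ have oracle power, and put $\varphi_n^o=1\{\|W_{A_0}\|_2^2>\chi^2_\alpha(r)\}$. Consider (5.3) with $A=A_0$ and $\gamma=1$. The two tests have the same limiting rejection probability at $\beta_0$ and the same limiting average power. Therefore

$$E_{\beta_0}\big[(\varphi_n^o-\varphi_n)\{\Lambda_n-F(\chi^2_\alpha(r))\}\big]\to0 .$$

The integrand is uniformly integrable and equals

$$|\varphi_n^o-\varphi_n|\,\big|F(\|W_{A_0}\|_2^2)-F(\chi^2_\alpha(r))\big|+o_p(1).$$

Hence $\varphi_n-\varphi_n^o\to0$ in probability under $\beta_0$, and so under every contiguous sequence.

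Suppose that $V_o\ne V_*$. Since $V_o\preceq V_*$, there is an $L$ for which $A'=A_0\cup A_{n,L}$ satisfies $\liminf_n\operatorname{tr}(V_{A'}-V_{A_0})>0$. For bounded $h$, put

$$g=G_{A_0}V_{A_0}^{-1}h-G_{A'}V_{A'}^{-1}h .$$

Then $Cg=0$ and $\|g\|_0=O(s^2)$. By Le Cam's third lemma, under $\beta_0+g/\sqrt n$ the vector $W_{A_0}$ is asymptotically standard normal around

$$V_{A_0}^{-1/2}G_{A_0}^TKg=V_{A_0}^{-1/2}(V_{A'}-V_{A_0})V_{A'}^{-1}h .$$

A bounded sequence $h$ can make the norm of this shift exceed any prescribed constant. The limiting rejection probability of $\varphi_n$ can thus be made arbitrarily close to one. Lemma 5.2 transfers this conclusion to sparse null parameters.

(iii) The columns of $G_A$ are the projections of the columns of $K^{-1}C^T$ onto the vectors supported on $A$, in the inner product given by $K$. By (2.2) and the eigenvalue bounds on $K$,

$$\operatorname{tr}(CK^{-1}C^T-V_A)\asymp\sum_{j\notin A}\|CK^{-1}e_j\|_2^2 .$$

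The matrix on the left is positive semidefinite. Minimize over $A$, use $m=O(s^2)$, and let first $n$ and then $L$ tend to infinity. ∎

### 5.4. Proof of Theorem 4.1.

Put $\bar\rho=(1-\rho^2)^{1/2}$ and $\delta_j=\sqrt n\beta_{j+1}$. By sufficiency, we observe independent variables

$$y_0\sim N(\bar\rho\sqrt n\beta_1,1),\qquad y_j\sim N(\rho\sqrt n\beta_1/\sqrt N+\delta_j,1),\quad j=1,\dots,N .$$

Let $\mu$ be the maximizer in the definition of $D$, so that $\theta\rho=\kappa\mu e^{\mu^2}$. Put $q(x)=e^{\mu x-\mu^2/2}-1$. Then $Eq(Z)=0$, $E\{Zq(Z)\}=\mu$ and $Eq(Z)^2=e^{\mu^2}-1$.

*The upper bound on power.* Fix $\kappa'\in(0,\kappa)$. Under the null, let the $\delta_j$ independently equal $\mu$ with probability $\kappa'/\sqrt N$ and zero otherwise. Then $\|\delta\|_0\le s$ with probability tending to one.

Relative to the standard normal law, this mixture has likelihood ratio $\prod_{j\ge1}\{1+\kappa'q(y_j)/\sqrt N\}$. Its logarithm is

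$$\kappa'N^{-1/2}\sum_{j\ge1}q(y_j)-\tfrac12\kappa'^2(e^{\mu^2}-1)+o_p(1).$$

The log likelihood ratio of the alternative is $\theta\bar\rho y_0+\theta\rho N^{-1/2}\sum_{j\ge1}y_j-\theta^2/2$. The two are jointly asymptotically normal, and the three laws are mutually contiguous. The difference of the two log likelihood ratios has limiting variance

$$\theta^2-2\theta\rho\kappa'\mu+\kappa'^2(e^{\mu^2}-1).$$

Apply the Neyman–Pearson lemma and let $\kappa'\uparrow\kappa$.

*Attainment.* Put $f(x)=\theta\rho x-\kappa q(x)$ and

$$S=\theta\bar\rho y_0+N^{-1/2}\sum_{j\ge1}f(y_j),\qquad \bar f(d)=Ef(d+Z)=\theta\rho d-\kappa(e^{\mu d}-1).$$

The function $\bar f$ is concave and $\bar f'(\mu)=0$. Hence $\max\bar f=\bar f(\mu)\ge\bar f(0)=0$. We reject when $S>\kappa\bar f(\mu)+Dz_\alpha$.

Under the alternative, $S$ is asymptotically normal with variance $D^2$ and mean $\theta^2-\theta\rho\kappa\mu=D^2+\kappa\bar f(\mu)$. The limiting power is therefore $\Phi(D-z_\alpha)$.

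Under any null sequence, the term in $y_0$ and the terms with $\delta_j=0$ together converge to $N(0,D^2)$. To treat the remaining terms, let $f_B=\max(f,-B)$ for $B\ge1$. The function $f$ is bounded above and tends to $-\infty$ at both ends of the line. Thus $Ef_B(d+Z)\le0$ outside a compact set of $d$ that does not depend on $B$. Dini's theorem on that set gives $\sup_dEf_B(d+Z)\to\bar f(\mu)$ as $B\to\infty$.

For fixed $B$, the variance of $N^{-1/2}\sum_{\delta_j\ne0}f_B(y_j)$ is $O(s/N)\to0$. Since $f\le f_B$, the terms with $\delta_j\ne0$ contribute at most $\kappa\bar f(\mu)+o_p(1)$. The test therefore has asymptotic level $\alpha$. ∎

### 5.5. Proofs of the lemmas.

*Proof of Lemma 5.1.* By (A1) and (A2), all fixed moments of $b''(X^T\beta)^{\pm1}$ and $b'''(X^T\beta)$ are bounded when $\|\beta\|_2$ is bounded. Hölder's inequality gives the upper eigenvalue bound and the Lipschitz bound. The lower eigenvalue bound follows from

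$$\{E(v^TX)^2\}^2\le v^TKv\cdot E\{(v^TX)^2/b''(X^T\beta)\}.$$

Part (b) follows from sub-Gaussian tails and a union bound, which also gives $\max_i|X_i^T\beta|\le c\sqrt{\log n}$.

For (c), multiply each weight $b''(X_i^T\beta)$ by $1\{|X_i^T\beta|\le c\sqrt{\log n}\}$. For large $c$, this leaves $K_n$ unchanged with probability tending to one and changes its mean by $O(1/n)$ in operator norm. For a unit vector $v$, the truncated summands of $v^TK_nv$ have sub-exponential norm at most $cw_n$.

Let $\mathcal V$ be a deterministic set of unit vectors with $\log(n|\mathcal V|)\le n_0$. Bernstein's inequality gives

$$\max_{v\in\mathcal V}|v^T(K_n-K)v|\le cw_n\{\log(n|\mathcal V|)/n_0\}^{1/2}.$$

For the first claim, take the normalized nonzero vectors $e_j\pm\Gamma e_k$ and polarize. For the second, take $1/4$-nets of the unit spheres of the spaces $\{\Gamma v:\operatorname{supp}(v)\subseteq A\}$ with $|A|\le n^{1-\nu/2}$. Their union satisfies $\log|\mathcal V|=\tilde O(n^{1-\nu/2})$. ∎

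*Proof of Lemma 5.2.* Fix $\mu\in(0,1)$ and let $J=\{j\notin\mathcal M:0<|g_j|\le\mu\}$. For $j\notin J$, put $d_j=g_j$. For $j\in J$, independently, let $d_j=\mu\operatorname{sgn}(g_j)$ with probability $|g_j|/\mu$ and $d_j=0$ otherwise. Since $\|g\|_1\le\|g\|_0^{1/2}\|g\|_2=O(s)$,

$$E\|d\|_0\le m+\|g\|_1/\mu=O(s/\mu),\qquad\|d\|_2^2\le\|g\|_2^2+\|d\|_0 .$$

By Markov's inequality, restricting this prior to the set in the lemma changes the mixture arbitrarily little when $L$ is large. It remains to show that the unrestricted mixture is close to $P_{\beta+g/\sqrt n}$ when $\mu$ is small.

The vector $\zeta=(d-g)_J$ has independent centered entries with $|\zeta_j|\le\mu$. Their variances $v_j$ satisfy $v_j\le\mu|g_j|$, so

$$\sum_jv_j=O(s),\qquad\sum_jv_j^2\le\mu^2\|g\|_2^2 . \tag{5.9}$$

The law of the covariates does not depend on the parameter. We condition on covariates for which Lemma 5.1 holds at $\beta^\circ=\beta+g/\sqrt n$, with $K_n$ computed from all $n$ observations. Put $\vartheta_i=X_i^T\beta^\circ$ and $x_i=X_{i,J}^T\zeta/\sqrt n$. By Bernstein's inequality and (5.9), the event

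$$\mathcal E=\{\max_i|x_i|\le\ell\sqrt{s/n}\}$$

has prior probability $1-o(1)$.

Let $\Lambda$ be the prior mean of $1_{\mathcal E}\,dP_{\beta+d/\sqrt n}/dP_{\beta^\circ}$. Then $E_{\beta^\circ}\Lambda=1-o(1)$. With primes denoting an independent draw from the prior,

$$E_{\beta^\circ}\Lambda^2=E\Big[1_{\mathcal E\cap\mathcal E'}\exp\sum_i\{b(\vartheta_i+x_i+x_i')-b(\vartheta_i+x_i)-b(\vartheta_i+x_i')+b(\vartheta_i)\}\Big].$$

On $\mathcal E\cap\mathcal E'$, Taylor's theorem shows that the exponent equals

$$\zeta^T(K_n)_{JJ}\zeta'+Q(\zeta)^T\zeta'+Q(\zeta')^T\zeta+\tilde O(s^2/n),$$

where

$$Q(\zeta)=\frac1{2\sqrt n}\sum_ib'''(\vartheta_i)x_i^2X_{i,J}.$$

Since $|J|=O(s^2)$, Lemma 5.1 gives $0\preceq3(K_n)_{JJ}\preceq c_1I$ for a constant $c_1$ that does not depend on $\mu$. The matrix with rows $X_{i,J}^T$ therefore has operator norm $\tilde O(\sqrt n)$. Hence $\|Q(\zeta)\|_2=\tilde O(s/\sqrt n)=o(1)$ on $\mathcal E$. Hoeffding's lemma, applied to $\zeta'$ given $\zeta$, yields

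$$E\big[1_{\mathcal E}\exp\{3Q(\zeta)^T\zeta'\}\big]\le1+o(1).$$

The same bound holds with $\zeta$ and $\zeta'$ interchanged.

For the leading term, let $M_k=E\zeta^{\otimes k}$. Then

$$E\{3\zeta^T(K_n)_{JJ}\zeta'\}^k=\big\langle M_k,\{3(K_n)_{JJ}\}^{\otimes k}M_k\big\rangle\le c_1^k\|M_k\|_2^2=E(c_1\zeta^T\zeta')^k .$$

Summing the exponential series, and using $E\zeta_j=0$ and $|E\zeta_j^k|\le v_j$ for $k\ge2$, we obtain

$$E\exp\{3\zeta^T(K_n)_{JJ}\zeta'\}\le\prod_j\Big\{1+\sum_{k\ge2}\frac{c_1^k(E\zeta_j^k)^2}{k!}\Big\}\le\exp\Big(e^{c_1}\sum_jv_j^2\Big).$$

Hölder's inequality and (5.9) now give $E_{\beta^\circ}(\Lambda-1)^2\le e^{c\mu^2}-1+o(1)$. This bound is arbitrarily small for small $\mu$. The part of the mixture outside $\mathcal E$ has mass $o(1)$, so the lemma follows. ∎

*Proof of Lemma 5.3.* Let $\lambda_0=\ell n^{-1/2}$ and $s_0=\|\beta\|_0$. By Lemma 5.1(b), $E(e^{x\varepsilon_i}\mid X_i)\le e^{w_nx^2/2}$ for $|x|\le1$. A Chernoff bound and a union bound give $\|n_0^{-1}\sum_{i\le n_0}X_i\varepsilon_i\|_\infty\le\lambda_0/2$.

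Let $v$ be the error of the Lasso estimator, scaled down if necessary so that its $\ell_1$ norm is the minimum of its original value and $1/\ell$. By convexity, the penalized criterion at $\beta+v$ is at most its value at $\beta$. Since $\max_i|X_i^Tv|\le1$, Lemma 5.1(b) gives

$$\frac{v^TK_nv}{2w_n^2}+\frac{\lambda_0}2\|v\|_1\le2\lambda_0\sqrt{s_0}\,\|v\|_2,$$

where $K_n$ is computed from the pilot sample. In particular, $\|v\|_1\le4\sqrt{s_0}\|v\|_2$. By Lemma 5.1(c),

$$v^TK_nv\ge v^TKv-\ell n^{-1/2}\|v\|_1^2\ge\|v\|_2^2/c .$$

Thus $\|v\|_2\le cw_n^2\sqrt{s_0}\lambda_0$ and $\|v\|_1\le cw_n^2s_0\lambda_0=o(1/\ell)$, so no scaling took place.

Thresholding at $\ell\lambda_0$ retains at most $cw_n^2s_0/\ell\le s_0$ entries outside the true support. It changes each entry in the true support by at most $\ell\lambda_0$. The three bounds follow. ∎

*Proof of Lemma 5.4.* Write $P(x)=x+P_1(x)$. Equations (3.3) become

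$$E\{\chi(Z/\tau)P_1(Z)Z^k\}=E[\{1-\chi(Z/\tau)\}Z^{k+1}],\qquad k=0,\dots,2k_0 .$$

The matrix of this system is positive definite and converges to the nonsingular moment matrix of $Z$. The right sides are $O(e^{-\tau^2/4})$. Hence $P_1$ and its derivatives tend to zero uniformly on $[-2\tau,2\tau]$. The first three claims follow from

$$\psi(x)=x\{1-\chi(x/\tau)\}-\chi(x/\tau)P_1(x).$$

By (3.3) and Gaussian integration by parts, $E\psi^{(k)}(Z)=0$ for $0\le k\le2k_0$. The function $\Psi(x,v)=E\psi(x+\sqrt vZ)$ satisfies

$$\partial_x^i\partial_v^j\Psi(x,v)=2^{-j}E\psi^{(i+2j)}(x+\sqrt vZ).$$

Its partial derivatives of total order less than $k_0$ vanish at $(0,1)$, and those of order $k_0$ are bounded. Taylor's theorem gives (5.1). ∎

## References.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* **81** 608–650.

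Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45** 615–646.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46** 2336–2359.

Javanmard, A. and Montanari, A. (2014a). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15** 2869–2909.

Javanmard, A. and Montanari, A. (2014b). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inform. Theory* **60** 6522–6554.

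Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21** 21–59.

Lim, D., Min, P., Tan, J. H. W. and Wei, J. (2026). Honest inference for high-dimensional linear models. *arXiv:2610.16503*.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* **45** 158–195.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* **47** 2671–2703.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* **13** 2970–3008.

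van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42** 1166–1202.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. *arXiv:2605.21360*.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76** 217–242.
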